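\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\bnoise}{\boldsymbol{\eta}}
\newcommand{\Hk}{\mathcal{H}_\kappa}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Leb}{\operatorname{Leb}}

\title{A Short Proof of Uniform Convergence for\\ Heteroscedastic Gaussian Process Q-learning}
\author{Claude}
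\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that maximises a learned Q-function relies on its values at inputs that no experiment has tried. Bloor, Mowbray, Tsay and del Rio Chanona recently bounded the error of Gaussian process (GP) Q-learning at all such inputs simultaneously, when every Bellman target has its own variance. Their proof passes through the posterior variance and uses five lemmas and a self-normalised martingale theorem in Hilbert space. We prove the same theorem, with identical assumptions, constants and burn-in, from two elementary inequalities that hold for every function in the reproducing kernel Hilbert space. One follows by keeping, in each cell of a grid, the observation at which the function is smallest. The other follows from a Gaussian integral in finite dimension. Applying both to the Bellman residual gives the theorem by one backward induction. The proof never uses the posterior variance, and its only probabilistic inequality is Markov's.
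\end{abstract}

\section{Introduction}\label{sec:intro}

When a process is controlled by trial and error in a laboratory, every episode costs an experiment, and some experiments are much noisier than others. A learner should then reuse all of its transitions and trust each according to its noise. Heteroscedastic Gaussian Process Q-learning (HGPQ, \citealp{bloor2026}) does so by fitting one Gaussian process (GP) per time step to Bellman targets with unequal variances. Its main guarantee bounds the distance from the GP mean to the optimal Q-function in the supremum norm over the region that the learner explores.

\citet{bloor2026} organise their proof, the only one that we know of, around the posterior standard deviation. They split each fit into three regressions, bound each by a multiple of this deviation, and control the noise with a martingale theorem in Hilbert space. They then show that the deviation decays, by sorting the data into disjoint layers and averaging approximation weights over the layers. The posterior standard deviation, however, does not appear in the bound that results.

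We work with functions throughout. Once a single function is fixed, we may choose the observations that suit it, and the best observation in each cell of a grid does the work of all the layers. We also leave the fit in one piece, and test its normal equation against its own error. Our contributions are the following.
\begin{itemize}
\item \textbf{Coverage.} A sampling inequality, proved by comparing a minimum with an average, which gives exactly the constant and the rate of the theorem (Lemma~\ref{lem:sampling}).
\item \textbf{Regression.} One scalar inequality, \eqref{eq:basic}, that bounds both the error of a fit and its norm, the two quantities that the backward pass needs.
\item \textbf{Noise.} A direct proof of the required noise bound in $\mathbb{R}^n$ (Lemma~\ref{lem:noise}), so that no concentration theorem and no result on kernel regression is imported.
\end{itemize}

\paragraph{Related work.} The theorem and its constants are due to \citet{bloor2026}. From their proof we retain the posterior norm, the count of visits to grid cells, the cover with recursively defined radii and the summation of errors over time steps. Covering the candidate value functions is standard in least-squares value iteration \citep{jin2020,yang2020}, and \citet{lederer2021} bound GP variances by counting nearby observations. Sampling inequalities, which control a function by its smoothness and its values on a finite set, are a classical route to error bounds for smoothing splines and regularised kernel fits \citep{utreras1988,wendland2005}. Inequality~\eqref{eq:basic} is a first-order form of the basic inequality of penalised least squares \citep{vandegeer2000}. For one candidate value function, Lemma~\ref{lem:noise} is a fixed-time case of the self-normalised bound of \citet{abbasi2011} and \citet{abbasi2012}, and its proof is the method of mixtures \citep{delapena2004}. \citet{whitehouse2023} extend that method to Hilbert spaces by truncation. \citet{flynn2025} instead mix over function values with the kernel matrix as covariance, and we use this Gaussian law, written in Gram--Schmidt coordinates. \citet{haussmann2026} analyse fitted Q-iteration with adaptive data and coverage, but with fresh transitions in each round, so their targets are fixed by conditioning.

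\section{Problem setting and Gaussian process regression}\label{sec:setting}

\paragraph{Finite-horizon MDPs.} We use the setting in which \citet{bloor2026} state their theorem. A Markov decision process (MDP) has time steps $t=0,\dots,T-1$, a compact state set $\mathcal{X}$ and an input box $\mathcal{U}$. All boxes are closed and bounded, with sides of positive length. A pair $\bz=(\bx,\bu)\in\mathcal{Z}:=\mathcal{X}\times\mathcal{U}\subset\mathbb{R}^d$ yields a reward in $[0,1]$ with mean $\bar r_t(\bz)$ and a next state with law $P_t(\cdot\mid\bz)$. Any terminal reward is part of the last reward. We write $(P_tV)(\bz)$ for the mean of $V$ at the next state. The optimal Q-functions are $Q^*_T:=0$ and $Q^*_t:=\bar r_t+P_t\max_{\bu}Q^*_{t+1}(\cdot,\bu)$.

\paragraph{Bellman targets.} Episode $i$ supplies the transition $(\bz_{t,i},r_{t,i},\bx_{t+1,i})$ at time step $t$. With $\Pi$ denoting clipping, a continuous candidate $g:\mathcal{Z}\to\mathbb{R}$ has the value, backup, targets and noise
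\begin{align*}
V^{t+1}_g(\bx)&:=\Pi_{[0,T-t-1]}\Bigl(\max_{\bu\in\mathcal{U}}g(\bx,\bu)\Bigr), &
\mathcal{T}_tg&:=\bar r_t+P_tV^{t+1}_g,\\
y_{t,i}(g)&:=r_{t,i}+V^{t+1}_g(\bx_{t+1,i}), &
\eta_{t,i}(g)&:=y_{t,i}(g)-(\mathcal{T}_tg)(\bz_{t,i}).
\end{align*}
Bold symbols $\by_t(g)$ and $\bnoise_t(g)$ collect the first $n$ episodes. Neither the maximum nor the clipping enlarges a difference, so
\begin{equation}\label{eq:lip}
\bigl|V^{t+1}_g(\bx)-V^{t+1}_{g'}(\bx)\bigr|\le\max_{\bu\in\mathcal{U}}|g(\bx,\bu)-g'(\bx,\bu)|.
\end{equation}

\paragraph{Gaussian process regression.} Fix a continuous kernel $\kappa$ on $\mathcal{Z}$, with reproducing kernel Hilbert space $\Hk$, and an exponent $\zeta\in[0,1)$. Put $\chi_n:=n^\zeta$ and $\bar n:=n^{1-\zeta}$. After $n$ episodes, target $i$ of time step $t$ has variance $\ell_i:=\chi_n\lambda_{t,i}$, where the base variance $\lambda_{t,i}>0$ may also depend on $n$. When $t$ and $n$ are fixed we drop them, and write $\bz_i:=\bz_{t,i}$, $K:=[\kappa(\bz_i,\bz_j)]_{i,j\le n}$, $\bkappa(\bz):=(\kappa(\bz_i,\bz))_{i\le n}$ and $\Lambda:=\operatorname{diag}(\ell_1,\dots,\ell_n)$. The GP mean for targets $\by$, and the backward pass, are
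\[
m[\by](\bz):=\bkappa(\bz)^\top(K+\Lambda)^{-1}\by,\qquad \mu^n_T:=0,\qquad \mu^n_t:=m\bigl[\by_t(\mu^n_{t+1})\bigr].
\]

\paragraph{The normal equation.} Let $\langle\mathbf{a},\bb\rangle_\D:=\sum_{i\le n}a_ib_i/\ell_i$, with norm $\|\cdot\|_\D$. Inside this product a function stands for its values at $\bz_1,\dots,\bz_n$. The posterior norm of $f\in\Hk$ is given by $\|f\|_\Lambda^2:=\|f\|_\kappa^2+\|f\|_\D^2$. The mean is $m[\by]=\sum_i\alpha_i\kappa(\cdot,\bz_i)$ with $(K+\Lambda)\boldsymbol{\alpha}=\by$, and row $i$ of this system reads $\alpha_i=(y_i-m[\by](\bz_i))/\ell_i$. The reproducing property $f(\bz)=\langle\kappa(\cdot,\bz),f\rangle_\kappa$ therefore gives
\begin{equation}\label{eq:normal}
\langle m[\by],f\rangle_\kappa=\langle\by-m[\by],f\rangle_\D\qquad\text{for every }f\in\Hk.
\end{equation}
We need no other property of GP regression.

\section{Convergence in the supremum norm}\label{sec:convergence}

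The hypotheses are those of \citet{bloor2026} and are restated as Assumption~\ref{ass:main} in Appendix~\ref{app:assumptions}. In words, backups have norm at most $B_t$ in $\Hk$, kernel functions can be approximated from any sufficiently dense set, every episode may visit any part of a region $\mathcal{Z}_t$, these regions lead into one another, and each variance is chosen before its outcome is seen.

\begin{theorem}[Uniform convergence, {\citealp[Theorem~1]{bloor2026}}]\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds, and fix $\zeta\in[0,1)$ and $\delta\in(0,1)$. Take the exponent $\theta$, the constants $C_{\sigma,t}$, the burn-in $n_0(\delta)$ and the widths $\beta_{t,n}(\delta)$ from Definitions~\ref{def:rate} and~\ref{def:width}. Outside an event of probability at most $2\delta$, every $n\ge n_0(\delta)$ and every time step $t$ satisfy
\begin{equation}\label{eq:main}
\sup_{\bz\in\mathcal{Z}_t}\bigl|\mu^n_t(\bz)-Q^*_t(\bz)\bigr|\le n^{-(1-\zeta)\theta}\sum_{j=t}^{T-1}C_{\sigma,j}\,\beta_{j,n}(\delta).
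\end{equation}
The left-hand side tends to zero almost surely whenever $n^{-(1-\zeta)\theta}\beta_{j,n}(\delta)\to0$ for all $j$ and all $\delta\in(0,1)$.
\end{theorem}

Appendix~\ref{app:proof} gives the proof. The width has the form $\beta_{t,n}=B_t+W_{t,n}$, and two lemmas show that, with high probability, all $f\in\Hk$ and all $g$ with $\|g\|_\kappa\le\beta_{t+1,n}$ satisfy
\[
\sup_{\mathcal{Z}_t}|f|\le C_{\sigma,t}\,\bar n^{-\theta}\|f\|_\Lambda\qquad\text{and}\qquad\langle\bnoise_t(g),f\rangle_\D\le W_{t,n}\|f\|_\Lambda .
\]
Because $f$ is arbitrary, it may be the Bellman residual $\mu^n_t-\mathcal{T}_t\mu^n_{t+1}$. The second inequality and~\eqref{eq:normal} then bound its posterior norm by $\beta_{t,n}$, and the first turns this into one term of the sum~\eqref{eq:main}. Table~\ref{tab:compare} lists what this replaces.

\begin{table}[ht]
\centering
\caption{Steps at which the two proofs differ. Both count visits to cells and cover a ball of $\Hk$, the operations through which the burn-in and the widths are defined.}
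\label{tab:compare}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{2.6cm}>{\raggedright\arraybackslash}p{7.2cm}>{\raggedright\arraybackslash}p{5.2cm}@{}}
\toprule
\textbf{Step} & \textbf{\citet{bloor2026}} & \textbf{This paper}\\
\midrule
Error and norm of a fit & three regressions, bounded by a four-part lemma on the posterior norm & the normal equation, tested once\\
Rate from coverage & variational formula for the posterior variance, disjoint layers and averaged weights & the smallest value in each cell\\
Noise & matrix and operator identities, then a cited martingale theorem in Hilbert space & one Gaussian integral in $\mathbb{R}^n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The uniform error bound for HGPQ follows from the normal equation, a sampling inequality and a noise inequality. No constant is lost, so the rates that \citet{bloor2026} deduce from the bound are unchanged, and the pointwise statements in their extended theorem take a few more lines (Appendix~\ref{app:pointwise}). As in their analysis, the kernel is fixed and each variance precedes its outcome. Variances estimated afterwards from the residuals would affect only Lemma~\ref{lem:noise}, provided that they stay bounded, so an extension to that case can concentrate on this lemma.

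\appendix

\section{Proofs}\label{app:proofs}

Appendices~\ref{app:assumptions} and~\ref{app:constants} restate the hypotheses and constants of \citet{bloor2026}. Appendix~\ref{app:proof} proves Theorem~\ref{thm:main}.

\subsection{Assumptions}\label{app:assumptions}

\paragraph{Histories and regions.} The $\sigma$-algebra $\mathcal{F}_i$ is the history of the first $i$ episodes, with the learner's randomisation, and $\mathcal{G}_{t,i}$ is the history just after the input at time step $t$ of episode $i$ is chosen. Thus $\mathcal{F}_{i-1}\subseteq\mathcal{G}_{t,i}\subseteq\mathcal{F}_i$, the pair $\bz_{t,i}$ is $\mathcal{G}_{t,i}$-measurable, and its outcome is $\mathcal{F}_i$-measurable. The regions are $\mathcal{Z}_t:=\mathcal{X}_t\times\mathcal{U}$ for boxes $\mathcal{X}_t\subseteq\mathcal{X}$. A set $S\subset\mathcal{Z}_t$ is $h$-dense if each point of $\mathcal{Z}_t$ is within Euclidean distance $h$ of $S$.

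\begin{assumption}\label{ass:main}
The following hold for all $t$, $n$ and $i\le n$, with deterministic constants $B_t<\infty$, $L_\kappa\ge0$, $c_\kappa\ge1$ and $q,h_\kappa,\rho_t,\varsigma_t,\lambda_-,\lambda_+>0$.
\begin{enumerate}
\item[(i)] Markov property. Given $\mathcal{G}_{t,i}$, the law of $(r_{t,i},\bx_{t+1,i})$ depends only on $t$ and $\bz_{t,i}$, with reward mean $\bar r_t(\bz_{t,i})$ and state marginal $P_t(\cdot\mid\bz_{t,i})$.
\item[(ii)] Completeness. Whenever $V:\mathcal{X}\to[0,T-t-1]$ is measurable, $\bar r_t+P_tV\in\Hk$ and $\|\bar r_t+P_tV\|_\kappa\le B_t$.
\item[(iii)] Kernel. If $h\le h_\kappa$ and $S\subset\mathcal{Z}_t$ is finite and $h$-dense, each $\bz\in\mathcal{Z}_t$ admits weights with
\[
\sum_{\bz'\in S}|w_{\bz'}|\le c_\kappa,\qquad\Bigl\|\kappa(\cdot,\bz)-\sum_{\bz'\in S}w_{\bz'}\kappa(\cdot,\bz')\Bigr\|_\kappa^2\le L_\kappa h^{2q}.
\]
\item[(iv)] Coverage and closure. Each Borel set $E\subseteq\mathcal{Z}_t$ has $\mathbb{P}(\bz_{t,i}\in E\mid\mathcal{F}_{i-1})\ge\rho_t\Leb(E)$ almost surely, where $\Leb$ is volume. Moreover, $P_t(\mathcal{X}_{t+1}\mid\cdot)=1$ on $\mathcal{Z}_t$ for $t\le T-2$.
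\item[(v)] Variances. The base variance $\lambda_{t,i}$ used after $n$ episodes is $\mathcal{G}_{t,i}$-measurable with values in $[\lambda_-,\lambda_+]$. For each continuous $g$ and each real $a$, almost surely,
\begin{equation}\label{eq:subg}
\E\bigl[\exp\bigl(a\,\eta_{t,i}(g)-\tfrac12a^2\varsigma_t^2\lambda_{t,i}\bigr)\bigm|\mathcal{G}_{t,i}\bigr]\le1 .
\end{equation}
\end{enumerate}
\end{assumption}

As usual, \eqref{eq:subg} extends to $\mathcal{G}_{t,i}$-measurable $a$, which is constant under the conditional law. By (ii) and backward induction, $Q^*_t$ is continuous with values in $[0,T-t]$. Clipping therefore leaves the optimal values unchanged, and $Q^*_t=\mathcal{T}_tQ^*_{t+1}$.

\subsection{Constants of the main result}\label{app:constants}

Write $\delta_n:=\delta/(2Tn^2)$, so that the sum of $\delta_n$ over all $t$ and $n\ge1$ is less than $\delta$.

\begin{definition}[Rate and burn-in]\label{def:rate}
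If $L_\kappa>0$, set
\[
\theta:=\frac{q}{2q+d},\qquad h_n:=\bar n^{-1/(2q+d)},\qquad C_{\sigma,t}^2:=L_\kappa d^q+\frac{2^{d+1}c_\kappa^2\lambda_+}{\rho_t}.
\]
If $L_\kappa=0$, take $h_\kappa$ small enough that no side of any $\mathcal{Z}_t$ is shorter than $h_\kappa/\sqrt d$, and set
\[
\theta:=\frac12,\qquad h_n:=\frac{h_\kappa}{\sqrt d},\qquad C_{\sigma,t}^2:=\frac{2^{d+1}d^{d/2}c_\kappa^2\lambda_+}{\rho_th_\kappa^d}.
\]
With $a_t$ the longest side of $\mathcal{Z}_t$, put $M_{t,n}:=(2a_t/h_n)^d$ and $J_{t,n}:=\rho_tnh_n^d/2^{d+1}$. The burn-in $n_0(\delta)$ is the first $n$ from which onwards, for every $t$, no side of $\mathcal{Z}_t$ is shorter than $h_n$, $\sqrt d\,h_n\le h_\kappa$, and $J_{t,n}\ge4\log(M_{t,n}/\delta_n)$.
\end{definition}

The last condition is $\rho_tnh_n^d\ge2^{d+3}\log(2TM_{t,n}n^2/\delta)$. It holds for large $n$, since $J_{t,n}$ grows as a positive power of $n$. In both cases, substituting $h_n$ gives
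\begin{equation}\label{eq:constant}
C_{\sigma,t}^2\,\bar n^{-2\theta}=L_\kappa\bigl(\sqrt d\,h_n\bigr)^{2q}+c_\kappa^2\,\chi_n\lambda_+/J_{t,n}.
\end{equation}

\begin{definition}[Widths]\label{def:width}
The information gain $\gamma_n(\lambda)$ is the supremum of $\frac12\log\det(I+K/\lambda)$ over the kernel matrices $K$ of $n$ points of $\mathcal{Z}$. Fix deterministic resolutions $\tau_n>0$. A cover of the ball $\{g\in\Hk:\|g\|_\kappa\le R\}$ is a subset of it that comes within $\tau_n$ of each of its elements, in the supremum norm on $\mathcal{Z}$, and $\mathcal{N}_n(R)$ is the logarithm of the least size of a cover. Starting from $\beta_{T,n}:=0$, the widths $\beta_{t,n}=\beta_{t,n}(\delta)$ are $\beta_{t,n}:=B_t+W_{t,n}$, where
\[
W_{t,n}:=\varsigma_t\sqrt{2/\chi_n}\,\sqrt{\gamma_n(\chi_n\lambda_-)+\mathcal{N}_n(\beta_{t+1,n})+\log(1/\delta_n)}+2\tau_n\sqrt{\bar n/\lambda_-}.
\]
\end{definition}

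Balls of $\Hk$ are bounded and equicontinuous on the compact set $\mathcal{Z}$, so finite covers exist and each width is a finite number that does not depend on the data.

\subsection{Proof}\label{app:proof}

Both lemmas concern a fixed $t$ and $n$, under Assumption~\ref{ass:main}.

\begin{lemma}[Sampling inequality]\label{lem:sampling}
If $n\ge n_0(\delta)$, then with probability at least $1-\delta_n$,
\[
\sup_{\bz\in\mathcal{Z}_t}|f(\bz)|\le C_{\sigma,t}\,\bar n^{-\theta}\,\|f\|_\Lambda\qquad\text{for all }f\in\Hk.
\]
\end{lemma}
Lemma~\ref{lem:sampling} is the source of the rate in~\eqref{eq:main}, and the only use of coverage.

\begin{proof}
We show that each cell of a grid is visited often, so that $f$ is small at one of its visits. Write $J:=J_{t,n}$. Cutting each side of $\mathcal{Z}_t$ into intervals with lengths in $[h_n/2,h_n]$ gives at most $M_{t,n}$ cells, each of diameter at most $h:=\sqrt d\,h_n$. By (iv), an episode visits a given cell with conditional probability at least $\rho_t(h_n/2)^d=2J/n$. Conditioning on one episode at a time, the number $N$ of visits satisfies $\E\,2^{-N}\le(1-J/n)^n\le e^{-J}$. Markov's inequality gives
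\[
\mathbb{P}(N\le J)\le(2/e)^J\le e^{-J/4}\le\delta_n/M_{t,n}.
\]
With probability at least $1-\delta_n$, every cell therefore has more than $J$ visits.

On this event, take any $f\in\Hk$. Form $S$ by choosing from each cell a visited pair at which $|f|$ is smallest. Then $S$ is $h$-dense, and
\[
J f(\bz')^2\le\sum_{i\le n}f(\bz_i)^2\le\chi_n\lambda_+\|f\|_\D^2\qquad\text{for every }\bz'\in S .
\]
For $\bz\in\mathcal{Z}_t$, the weights of (iii) and the reproducing property give
\[
|f(\bz)|\le\Bigl|f(\bz)-\sum_{\bz'\in S}w_{\bz'}f(\bz')\Bigr|+c_\kappa\max_S|f|
\le\sqrt{L_\kappa h^{2q}}\,\|f\|_\kappa+c_\kappa\sqrt{\chi_n\lambda_+/J}\,\|f\|_\D .
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:constant}, this is at most $C_{\sigma,t}\bar n^{-\theta}\|f\|_\Lambda$.
\end{proof}

\begin{lemma}[Noise inequality]\label{lem:noise}
With probability at least $1-\delta_n$,
\[
\langle\bnoise_t(g),f\rangle_\D\le W_{t,n}\|f\|_\Lambda\qquad\text{for all }f,g\in\Hk\text{ with }\|g\|_\kappa\le\beta_{t+1,n}.
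\]
\end{lemma}
Lemma~\ref{lem:noise} accounts for the part $W_{t,n}$ of the width, and allows both $f$ and $g$ to depend on the data.

\begin{proof}
We choose coordinates that are revealed with the data and average~\eqref{eq:subg} over a Gaussian vector. Apply Gram--Schmidt to $\kappa(\cdot,\bz_1),\dots,\kappa(\cdot,\bz_n)$ in this order, obtaining $\psi_1,\dots,\psi_n$, with $\psi_k:=0$ when step $k$ adds no new direction. Let $\bphi_i:=(\langle\kappa(\cdot,\bz_i),\psi_k\rangle_\kappa)_{k\le n}\in\mathbb{R}^n$. Its entries vanish for $k>i$, and the others are Borel functions of $\bz_1,\dots,\bz_i$, so $\bphi_i$ is $\mathcal{G}_{t,i}$-measurable. The matrix $\Phi$ with rows $\bphi_i^\top$ has $\Phi\Phi^\top=K$. With $s:=\varsigma_t/\sqrt{\chi_n}$, define
\[
A:=I+\sum_{i\le n}\frac{\bphi_i\bphi_i^\top}{\ell_i},\qquad\bb_g:=\sum_{i\le n}\frac{\eta_{t,i}(g)\,\bphi_i}{s\,\ell_i}.
\]
Since $A\preceq I+\Phi^\top\Phi/(\chi_n\lambda_-)$ and $\Phi^\top\Phi$ has the same eigenvalues as $K$, we have $\det A\le e^{2\gamma}$ with $\gamma:=\gamma_n(\chi_n\lambda_-)$.

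Fix a deterministic $g$ and $\bw\in\mathbb{R}^n$. Use~\eqref{eq:subg} with $a=\bphi_i^\top\bw/(s\ell_i)$ for $i=n,\dots,1$ in turn. As $\varsigma_t^2\lambda_{t,i}=s^2\ell_i$, this gives
\[
\E\exp\bigl(\bb_g^\top\bw-\tfrac12\bw^\top A\bw\bigr)\le\exp\bigl(-\tfrac12\bw^\top\bw\bigr).
\]
Integrating both sides over $\bw\in\mathbb{R}^n$, by Tonelli's theorem and completion of the square,
\[
\E\Bigl[(\det A)^{-1/2}\exp\bigl(\tfrac12\bb_g^\top A^{-1}\bb_g\bigr)\Bigr]\le1,\qquad\text{and so}\qquad\E\exp\bigl(\tfrac12\bb_g^\top A^{-1}\bb_g\bigr)\le e^{\gamma}.
\]
Sum the last bound over a fixed smallest cover $\mathcal{C}$ of the ball of radius $\beta_{t+1,n}$. By Markov's inequality, with probability at least $1-\delta_n$,
\begin{equation}\label{eq:centres}
\tfrac12\bb_{g'}^\top A^{-1}\bb_{g'}\le\gamma+\mathcal{N}_n(\beta_{t+1,n})+\log(1/\delta_n)\qquad\text{for all }g'\in\mathcal{C}.
\end{equation}

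On this event, take any $f\in\Hk$ and let $\bv:=(\langle f,\psi_k\rangle_\kappa)_{k\le n}$. Then $f(\bz_i)=\bphi_i^\top\bv$ and $\bv^\top\bv\le\|f\|_\kappa^2$, so $\bv^\top A\bv\le\|f\|_\Lambda^2$. For $g$ in the ball, choose $g'\in\mathcal{C}$ within $\tau_n$ of it. By~\eqref{eq:lip}, $|\eta_{t,i}(g)-\eta_{t,i}(g')|\le2\tau_n$ for every $i$, and the Cauchy--Schwarz inequality gives
\[
\langle\bnoise_t(g),f\rangle_\D=s\,\bb_{g'}^\top\bv+\langle\bnoise_t(g)-\bnoise_t(g'),f\rangle_\D
\le\Bigl(s\sqrt{\bb_{g'}^\top A^{-1}\bb_{g'}}+2\tau_n\sqrt{\bar n/\lambda_-}\Bigr)\|f\|_\Lambda .
\]
By~\eqref{eq:centres}, the bracket is at most $W_{t,n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply both lemmas to the Bellman residual. With probability at least $1-2\delta$, Lemma~\ref{lem:noise} holds for all $t$ and $n\ge1$, and Lemma~\ref{lem:sampling} for all $t$ and $n\ge n_0(\delta)$. Work on this event and fix $n$.

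Suppose that $\|\mu^n_{t+1}\|_\kappa\le\beta_{t+1,n}$, as is true for $t=T-1$. Let $F:=\mathcal{T}_t\mu^n_{t+1}$, so that $\|F\|_\kappa\le B_t$ by (ii), and let $f:=\mu^n_t-F$. The targets are the values of $F$ plus the noise $\bnoise:=\bnoise_t(\mu^n_{t+1})$, so~\eqref{eq:normal} reads $\langle F+f,f\rangle_\kappa=\langle\bnoise-f,f\rangle_\D$. Rearranging and using Lemma~\ref{lem:noise},
\begin{equation}\label{eq:basic}
\|f\|_\Lambda^2+\langle F,f\rangle_\kappa=\langle\bnoise,f\rangle_\D\le W_{t,n}\|f\|_\Lambda .
\end{equation}
Since $\langle F,f\rangle_\kappa\ge-B_t\|f\|_\Lambda$, this bounds the residual,
\begin{equation}\label{eq:residual}
\|\mu^n_t-\mathcal{T}_t\mu^n_{t+1}\|_\Lambda\le B_t+W_{t,n}=\beta_{t,n}.
\end{equation}
Read as an upper bound on $\langle F,f\rangle_\kappa$, it also bounds the fit,
\[
\|\mu^n_t\|_\kappa^2=\|F\|_\kappa^2+2\langle F,f\rangle_\kappa+\|f\|_\kappa^2\le B_t^2+2W_{t,n}\|f\|_\Lambda-\|f\|_\Lambda^2\le B_t^2+W_{t,n}^2\le\beta_{t,n}^2 .
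\]
By backward induction, \eqref{eq:residual} holds for every $t$.

Now let $n\ge n_0(\delta)$, $\Delta_t:=\sup_{\mathcal{Z}_t}|\mu^n_t-Q^*_t|$ and $\Delta_T:=0$. Since $Q^*_t=\mathcal{T}_tQ^*_{t+1}$,
\begin{equation}\label{eq:split}
\mu^n_t-Q^*_t=\bigl(\mu^n_t-\mathcal{T}_t\mu^n_{t+1}\bigr)+P_t\bigl(V^{t+1}_{\mu^n_{t+1}}-V^{t+1}_{Q^*_{t+1}}\bigr).
\end{equation}
On $\mathcal{Z}_t$, Lemma~\ref{lem:sampling} and~\eqref{eq:residual} bound the absolute value of the first term by $C_{\sigma,t}\bar n^{-\theta}\beta_{t,n}$. The second term is zero for $t=T-1$, and otherwise at most $\Delta_{t+1}$ in absolute value by~\eqref{eq:lip} and closure. Hence $\Delta_t\le C_{\sigma,t}\bar n^{-\theta}\beta_{t,n}+\Delta_{t+1}$, which sums to~\eqref{eq:main}.

Under the final hypothesis of the theorem, \eqref{eq:main} shows that uniform convergence fails with probability at most $2\delta$. The estimates do not depend on $\delta$, so this probability is zero.
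\end{proof}

\subsection{Pointwise bounds}\label{app:pointwise}

The extended theorem of \citet{bloor2026} adds two statements about the posterior variance $\sigma_{t,n}^2(\bz):=\kappa(\bz,\bz)-\bkappa(\bz)^\top(K+\Lambda)^{-1}\bkappa(\bz)$. Theorem~\ref{thm:main} did not need them, but they follow from~\eqref{eq:residual}.

\begin{corollary}[Pointwise bounds]\label{cor:pointwise}
Let $e^n_t:=|\mu^n_t-Q^*_t|$. On the event in the proof of Theorem~\ref{thm:main}, every $t$, $n\ge1$ and $\bz\in\mathcal{Z}$ satisfy
\begin{align*}
\bigl|\mu^n_t(\bz)-(\mathcal{T}_t\mu^n_{t+1})(\bz)\bigr|&\le\beta_{t,n}\,\sigma_{t,n}(\bz),\\
e^n_t(\bz)&\le\beta_{t,n}\,\sigma_{t,n}(\bz)+\E_{\bx'\sim P_t(\cdot\mid\bz)}\Bigl[\max_{\bu\in\mathcal{U}}e^n_{t+1}(\bx',\bu)\Bigr].
\end{align*}
\end{corollary}

\begin{proof}
The posterior covariance $k:=\kappa(\cdot,\bz)-m[\bkappa(\bz)]$ represents evaluation at $\bz$ for the posterior norm. Indeed, \eqref{eq:normal} with $\by=\bkappa(\bz)$ gives $f(\bz)=\langle k,f\rangle_\kappa+\langle k,f\rangle_\D$ for all $f\in\Hk$. Taking $f=k$ shows that $\|k\|_\Lambda^2=k(\bz)=\sigma_{t,n}^2(\bz)$, so $|f(\bz)|\le\sigma_{t,n}(\bz)\|f\|_\Lambda$. The first claim now follows from~\eqref{eq:residual}, and the second from~\eqref{eq:split} and~\eqref{eq:lip}.
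\end{proof}

\end{document}
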